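\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Hamm}{\mathrm{Hamm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}

\title{Limits of SCORE+: how many eigenvectors do weak signals require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SCORE clusters a network with $K$ communities by means of $K$ leading eigenvectors. For weak signals, Jin, Ke and Luo proposed SCORE+, which may use one more, and suggested that still more could be needed. We determine how many are needed in the worst case.

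We study degree-corrected block models with two communities of comparable size, in which no degree parameter is far below the root mean square of all of them. The matrix is either the adjacency matrix or the Laplacian of SCORE+ with a fixed ridge parameter. Let $\lambda_1,\lambda_2$ be the population eigenvalues and let $s=|\lambda_2|/\sqrt{\lambda_1}$ be the signal-to-noise ratio. Consider the best rule, chosen with the true labels in hand, that splits the rows of the $M$ leading eigenvectors by a hyperplane. SCORE and SCORE+ both produce splits of this kind. If $s\gg n^{1/6}$, this rule is consistent with $M=2$. If $\sqrt{\log n}\ll s\ll n^{1/6}$, it is uniformly consistent if and only if $M\gg n/s^4$. With $M\ll n/s^4$ it can be as bad as random guessing, on networks where perfect clustering is possible. For these networks we find its exact limiting error.

We also treat arbitrary procedures that receive $M$ leading eigenpairs computed to a fixed relative tolerance. When $|\lambda_2|\ll\lambda_1$, $\lambda_1\gg\log n$ and $M+\lambda_1\le n/\log^2n$, their minimax Hamming error has order $\min\{1,\,s^{-2}\sqrt{n/(M+\lambda_1)}\}$. A polynomial-time method attains this rate, and its error bound holds for every fixed $K$.
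\end{abstract}

\section{Introduction}

We observe an undirected network on $n$ nodes through its adjacency matrix $A$, a symmetric $0$--$1$ matrix with zero diagonal. The nodes fall into a known number $K$ of disjoint communities, and the task is to recover this partition. A spectral method first replaces the network by a few leading eigenpairs of $A$, or of a normalized version of $A$, and then works only with those.

The usual choice is to keep $K$ eigenpairs. Jin, Ke and Luo \cite{JKL} found that, on two college friendship networks, the $(K+1)$th eigenvector says more about the communities than the $K$th. They attributed this to weak signals: a signal eigenvalue can fall below the norm of the noise, and then one or several extra eigenvectors may be required. Their method SCORE+ keeps at most one extra. They left a deeper analysis of its design for future work.

This paper asks how far the device of adding eigenvectors can go. For the two-community models below, and in the worst case at a given signal-to-noise ratio, there are two regimes. In one, no extra eigenvector is needed for consistency. In the other, more than $n^{1/3}$ are needed.

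\subsection{The model and the signal-to-noise ratio}

In the degree-corrected block model (DCBM) \cite{KN}, node $i$ has a degree parameter $\theta_i>0$ and a label $\pi_i\in\{e_1,\ldots,e_K\}\subset\R^K$. Let $\Theta=\diag(\theta_1,\ldots,\theta_n)$ and $\Pi=[\pi_1,\ldots,\pi_n]'$. Let $P$ be a nonsingular symmetric $K\times K$ matrix with nonnegative entries and unit diagonal. Edges are independent, and
\[
A=\Omega-\diag(\Omega)+W,\qquad \Omega=\Theta\Pi P\Pi'\Theta,\qquad W=A-\E A .
\]
Let $\lambda_1,\ldots,\lambda_K$ be the nonzero eigenvalues of $\Omega$, by decreasing magnitude. As in \cite{JKL}, the signal-to-noise ratio (SNR) is
\[
s=|\lambda_K|/\sqrt{\lambda_1},
\]
and we speak of weak signals when $|\lambda_K|/\lambda_1\to0$.

Throughout, $K\geq 2$ and $c_0\in(0,1/K]$ are fixed. With $n_k$ the size of community $k$, we assume
\begin{equation}\label{cond}
\max_{k,\ell}P(k,\ell)\le c_0^{-1},\qquad \min_kn_k\ge c_0n,\qquad c_0\|\theta\|/\sqrt n\le\theta_i\le c_0^{-1}\quad\mbox{for all }i .
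\end{equation}
The last condition excludes nodes of unusually low degree, which may be hard to classify for any method. It allows hubs, and $\theta_{\max}/\theta_{\min}$ can grow like a power of $n$. Under \eqref{cond}, the expected average degree has the order of $\lambda_1$.

\subsection{SCORE, SCORE+, and hyperplane rules}\label{sec:rules}

Let $d_i$ be the degree of node $i$. Fix $\delta\in(0,\infty]$ and put
\begin{equation}\label{G}
G=SAS,\qquad S=\diag\Bigl(\bigl[1+d_i/(\delta d_{\max})\bigr]^{-1/2}\Bigr)_{1\le i\le n},\qquad a=(1+1/\delta)^{-1/2}.
\end{equation}
Then $a\le S(i,i)\le1$. For $\delta=\infty$ we have $G=A$, the matrix used by SCORE \cite{Jin}. For $\delta<\infty$, $G$ is $\delta d_{\max}$ times the regularized Laplacian of SCORE+, where $\delta$ is typically $0.05$ or $0.1$. Let $(\hat\lambda_k,\hat\xi_k)$ be the eigenpairs of $G$, by decreasing $|\hat\lambda_k|$, and let
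\[
\cV_M=\spn(\hat\xi_1,\ldots,\hat\xi_M).
\]
Both methods divide $\hat\xi_2,\ldots,\hat\xi_M$ entrywise by $\hat\xi_1$ and run $k$-means on the resulting rows. SCORE takes $M=K$. SCORE+ takes $M=K$ or $K+1$, according to an eigengap, and weights the ratios by eigenvalues.

When $K=2$, we write the labels as $z_i\in\{1,-1\}$. A \emph{hyperplane rule} assigns labels according to the signs of a nonzero vector $x\in\cV_M$. The error of the best such rule is
\[
\Err_M=\min_{0\ne x\in\cV_M}\ \frac1n\,\#\{i:z_ix_i<0\}.
\]
This quantity is a lower bound for a large family of methods. On a connected network, $\hat\xi_1$ has positive entries. Deciding which of two distinct centers is nearer to a row of weighted ratios is an affine inequality in that row. After multiplication by $\hat\xi_1(i)$, it becomes the sign of $x_i$ for some nonzero $x\in\cV_M$. So the Hamming error of SCORE or SCORE+ is at least $\Err_M$. This stays true for any nonzero column weights, any choice of centers, and any data-driven selection among $\hat\xi_2,\ldots,\hat\xi_M$. (We do not use the optional truncation of the ratios.)

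\subsection{Contribution of this paper}

For $K=2$, fixed $\delta$, and models satisfying \eqref{cond}, we prove the following.
\begin{itemize}
\item \emph{An example with an exact error.} For $\sqrt{\log n}\ll s\ll n^{1/6}$, we construct weak-signal networks on which perfect clustering is possible, while $\Err_M$ converges to an explicit constant. The constant can be arbitrarily close to $1/2$. It is the same for $M=2$ and for all $M$ up to a multiple of $n/s^4$.
\item \emph{A phase transition.} In this range of $s$, the best hyperplane rule is uniformly consistent exactly when $M\gg n/s^4$. For $s\gg n^{1/6}$, two eigenvectors suffice.
\item \emph{A minimax rate.} Suppose the $M$ leading eigenpairs are supplied to a fixed relative tolerance, and any post-processing is allowed. For weak signals with $\lambda_1\gg\log n$ and $M+\lambda_1\le n/\log^2n$, the minimax error has order $\min\{1,\rho_M\}$, where
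\begin{equation}\label{rho}
\rho_M=\frac1{s^2}\sqrt{\frac{n}{M+\lambda_1}} .
\end{equation}
The upper bound holds for every fixed $K$.
\end{itemize}

\subsection{Content and notations}

Section~\ref{sec:main} states the main results and relates them to earlier work. Section~\ref{sec:method} gives the method that attains the minimax rate and explains the ideas behind the bounds. Section~\ref{sec:proof} contains the proofs.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $\Phi$ for the standard normal distribution function. $\Hamm(\widehat\Pi,\Pi)$ is the fraction of misclassified nodes, minimized over relabelings. The symbols $\ll$ and $\asymp$ mean that a ratio tends to $0$, or stays between two positive constants. Constants $c,C>0$ may depend on $K$, $c_0$, $\delta$ and any other quantity declared fixed. ``With high probability'' means with probability tending to one. In the lower bounds, $n$ runs through even integers.

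\section{The number of eigenvectors: phase transition and minimax rate}\label{sec:main}

Both lower bounds use one family, which we call the \emph{two-level model}. Its parameters are an even integer $m$, a number $d\le m/2$, and $\beta\in(0,1)$. There is a set $H$ of $m$ hubs and a set $T$ of $N=n-m$ typical nodes. Each set is divided equally between two communities, and
\begin{equation}\label{twolevel}
\theta_i^2=\frac{(1+\beta)d}{m}\ \ (i\in H),\qquad \theta_i^2=\frac{(1+\beta)d}{N}\ \ (i\in T),\qquad P(1,2)=\frac{1-\beta}{1+\beta}.
\end{equation}
For $m\le N$ this model satisfies \eqref{cond}. It has $\lambda_1=2d$, $\lambda_2=2\beta d$ and $s^2=2\beta^2d$.

For $\eps>0$, let $y$ be the unique solution in $(1,\infty)$ of the first equation below, and define $\gamma$ by the second:
\begin{equation}\label{gamma}
\frac1\eps=\frac1{ay}+\frac{ay}{y^2-1},\qquad\qquad \gamma=\frac{y^2-1}{ay}.
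\end{equation}
Since $1/\eps=1/(ay)+1/\gamma$ and $y>a\gamma$, we have $\eps<\gamma<(2+1/\delta)\eps$.

\begin{thm}\label{thm:exact}
Fix $\eps>0$ and $\delta\in(0,\infty]$, and suppose $\sqrt{\log n}\ll s\ll n^{1/6}$. Consider the two-level model in which $m$ is an even integer nearest to $4\eps^4n/s^4$, $d=m/2$ and $\beta=s/\sqrt m$. Its SNR is $s$, and
\[
\max_{2\le M\le m/10}\bigl|\Err_M-\Phi(-\gamma)\bigr|\longrightarrow0\qquad\mbox{in probability.}
\]
On the other hand, all labels can be recovered from $A$ with high probability.
\end{thm}

So in this model the eigenvectors numbered $3$ to $m/10$ do not lower the limiting error at all, even for an oracle. For small $\eps$, SCORE and SCORE+ are close to random guessing. The proof also shows that $|\hat\lambda_3|/\hat\lambda_2\to1/y$, which is near $1$ for small $\eps$. The scree plot thus has the small gap that \cite{JKL} takes as the sign that an extra eigenvector will help.

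The theorem also limits how much the perfect clustering guarantee of \cite{JKL} can be strengthened. The first assertion of their Theorem~2.2 says that, under their regularity conditions, SCORE clusters perfectly with probability $1-o(n^{-3})$ if
\begin{equation}\label{JKLcond}
\alpha(\theta)\,s\ge CK^4\sqrt{\log n},\qquad\mbox{where}\quad \alpha(\theta)=\frac{\theta_{\min}}{\theta_{\max}}\cdot\frac{\|\theta\|}{\sqrt{\theta_{\max}\|\theta\|_1}} .
\end{equation}
Our example meets those regularity conditions and has $\alpha(\theta)\asymp s^{-3}$. Taking $s=n^{1/7}$ shows that $\alpha(\theta)$ cannot be replaced in \eqref{JKLcond} by $\alpha(\theta)^{q}$ for any $q<1/3$. This holds for SCORE+ as well, and even if only consistency is asked for.

The next theorem shows that, in order of magnitude, no model satisfying \eqref{cond} requires more eigenvectors than this example.

\begin{thm}\label{thm:upper}
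Let $K=2$, and suppose that \eqref{cond} holds and $\lambda_1\ge\log n$. For $2\le M<n$, we have $\E[\Err_M]\le C\rho_M$. The same bound holds if nodes with $x_i=0$ are counted as errors.
\end{thm}

\begin{cor}\label{cor:phase}
Let $\mathcal E_n(s,M)$ be the supremum of $\E[\Err_M]$ over the two-community models that satisfy \eqref{cond} and have SNR $s$.
\begin{itemize}
\item[(a)] If $s\gg n^{1/6}$, then $\mathcal E_n(s,2)\to0$.
\item[(b)] If $\sqrt{\log n}\ll s\ll n^{1/6}$ and $2\le M<n$, then $\mathcal E_n(s,M)\to0$ if and only if $M\gg n/s^4$. Moreover, $\mathcal E_n(s,M)\to1/2$ if $M\ll n/s^4$.
\end{itemize}
\end{cor}

For $s=n^{q}$, the critical number of eigenvectors is $n^{1-4q}$ when $0<q<1/6$, and $2$ when $1/6<q<1/2$. Its exponent jumps from $1/3$ to $0$ at $q=1/6$. For $s=\log n$, the critical number is $n/\log^4n$.

One may ask whether a rule other than a hyperplane could do better. We answer this when the eigenpairs carry a numerical error. Fix $\nu\in(0,1]$. A \emph{$\nu$-accurate input} is the list of the $M$ leading eigenpairs of a symmetric matrix $\widetilde G$ such that
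\begin{equation}\label{tol}
\|\widetilde G-G\|\le\nu\,|\hat\lambda_{M+1}| .
\end{equation}
Truncating $G$ to $M$ eigenpairs already changes it by $|\hat\lambda_{M+1}|$ in norm. So \eqref{tol} permits a further error that is a fraction $\nu$ of the truncation error. Define
\[
\mathcal R_n(\lambda_1,s,M)=\inf_{\widehat\Pi}\ \sup\ \E\bigl[\Hamm(\widehat\Pi,\Pi)\bigr].
\]
The infimum is over all estimators based on the input. The supremum is over the two-community models satisfying \eqref{cond} with the given $\lambda_1$ and $s$, and over all random $\widetilde G$ that obey \eqref{tol} almost surely.

\begin{thm}\label{thm:minimax}
Fix $\nu\in(0,1]$ and $\delta\in(0,\infty]$. Suppose that $s^2\ll\lambda_1$, $\lambda_1\gg\log n$, $M\ge2$ and $M+\lambda_1\le n/\log^2n$. Then
\[
\mathcal R_n(\lambda_1,s,M)\asymp\min\{1,\rho_M\}.
\]
Moreover, there is a constant $C$ such that $\mathcal R_n(\lambda_1,s,M)\to1/2$ whenever $\rho_M\ge C$.
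\end{thm}

The assumption $s^2\ll\lambda_1$ says that the signal is weak. By \eqref{rho}, extra eigenvectors leave the minimax rate unchanged until their number exceeds the average degree. For $\lambda_1\le n/s^4$, consistency again requires $M\gg n/s^4$. This covers sparse networks, whereas the example in Theorem~\ref{thm:exact} has average degree of order $n/s^4$.

It has long been known that a hub of degree $d_i$ can produce eigenvalues near $\pm\sqrt{d_i}$ \cite{MP,CLV}. The closest earlier result that we know is Theorem~4.1 of Gulikers, Lelarge and Massouli\'e \cite{GLM}. They give a DCBM whose first $k$ adjacency eigenvectors are close to those of $k$ disjoint stars, under conditions that force $k<n^{1/12}$. That statement describes the eigenvectors but does not bound a clustering error, since the signs or ratios of small entries could remain informative. Theorem~\ref{thm:exact} bounds the error itself, covers the Laplacian of SCORE+, and reaches the optimal order $n/s^4$.

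Guarantees for $K$ adjacency eigenvectors \cite{Jin,LR,JKL,LWW} require $|\lambda_K|$ to dominate the square root of the largest expected degree. The case $M=K$ of our upper bounds, and hence Corollary~\ref{cor:phase}(a), is of this familiar type. The use of $K+1$ eigenvectors is discussed further in \cite{KJ,QW}, and upper bounds on its error appear in \cite{Li}. Surplus eigenvectors under noise of constant variance are studied in \cite{TL}. The dimension lower bounds in \cite{SSSG,SLSS} concern the representation of many triangles or small communities by inner products. In our examples $\Omega$ has rank two, and the large dimension is caused by noise alone. Minimax rates for estimators that see all of $A$ are given in \cite{GMZZ}.

Our results have four limitations.
\begin{itemize}
\item The lower bounds need $\delta$ to be fixed. They do not apply to a ridge of the order of the average degree, as in \cite{QR,KW}.
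\item We prove no lower bound for non-hyperplane rules applied to exact eigenvectors.
\item When $\rho_M\to0$, the polynomial lower bound in Theorem~\ref{thm:minimax} uses the tolerance. Exact eigenvectors can give smaller errors.
\item The results are about the worst case. They do not contradict the gains that \cite{JKL} reports on real data.
\end{itemize}

\section{A method that attains the minimax rate}\label{sec:method}

\subsection{The method}

The idea is to rebuild a matrix from the $M$ eigenpairs, shrink its heavy rows, and perform PCA a second time. Put
\begin{equation}\label{tau}
\tau^2=\lambda_1\sqrt{n/(M+\lambda_1)},\qquad\mbox{so that}\qquad\rho_M=\tau^2/\lambda_K^2 .
\end{equation}
The input consists of the eigenpairs $(\tilde\lambda_k,\tilde\xi_k)_{k\le M}$, together with $K$ and $\tau$.
\begin{itemize}
\item \emph{(Reconstruction).} Form $Y=\sum_{k\le M}\tilde\lambda_k\tilde\xi_k\tilde\xi_k'$, with rows $Y_1,\ldots,Y_n$.
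\item \emph{(Shrinkage).} Let $\Gamma$ be the diagonal matrix with $\Gamma(i,i)=\tau/(\tau+\|Y_i\|)$.
\item \emph{(Second PCA).} Let $\widehat\Xi\in\R^{n\times K}$ contain the $K$ leading eigenvectors of $\Gamma Y\Gamma$.
\item \emph{(Clustering).} Scale each nonzero row of $\widehat\Xi$ to unit length. Apply any constant-factor approximation algorithm for $k$-means, with $K$ centers.
\end{itemize}
Down-weighting nodes of high degree to restore concentration is an idea we take from Le, Levina and Vershynin \cite{LLV}. Here the row norms of $Y$ stand in for the square roots of the degrees. The last step is the standard spherical normalization \cite{Jin,QR,LR}.

\begin{thm}\label{thm:alg}
Let $K$ be fixed, and suppose that \eqref{cond} holds and $\lambda_1\ge\log n$. For $K\le M<n$ and any input satisfying \eqref{tol} with $0\le\nu\le1$, the method satisfies $\E[\Hamm(\widehat\Pi,\Pi)]\le C\rho_M$.
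\end{thm}

The proof uses $\tau$ only up to a constant factor, so $\lambda_1$ in \eqref{tau} can be replaced by the observed average degree.

\subsection{Rationale underlying the bounds}

This subsection is informal, and the proofs do not depend on it.

\subsubsection{Why the answer is $n/s^4$}

Let the typical degree be $d$, so that $\lambda_2\asymp s\sqrt d$. A hub with $h$ times the typical degree creates eigenvalues of order $\sqrt{hd}$. These compete with $\lambda_2$ once $h\asymp s^2$. A network can hold about $n/h^2\asymp n/s^4$ such hubs without changing the order of $\|\theta\|$, and hence of the SNR. Finally, two hubs are joined with probability about $h^2d/n$, which cannot exceed one. As $d$ is at least of order $s^2$, the construction is available only when $s^6$ is at most of order $n$.

\subsubsection{Why an oracle cannot undo the noise}

On the typical nodes, a vector in $\cV_M$ is, to first order, a small signal plus a noise term $W_{TH}v$, where $v$ is indexed by the hubs. This description does not yet control signs. An oracle might choose $v=0$, by adding the eigenvectors of a pair of opposite eigenvalues. It might also choose a sparse $v$, so that most typical nodes receive no noise. The signs would then be decided by lower-order terms, which carry information about the labels.

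The edges between hubs close both routes. They split the nearly equal hub eigenvalues according to the spectrum of the Wigner matrix $W_{HH}$. To belong to the leading part of the spectrum, a vector must have a $v$ that $W_{HH}$ stretches by more than it stretches any sparse vector. So $v$ is neither small nor sparse, and the noise has a Gaussian component.

\section{Proofs}\label{sec:proof}

Besides the inequalities of Weyl, Davis--Kahan and Bernstein, we use the following known results. All matrices have dimensions at most $n$.
\begin{itemize}
\item[(T1)] \cite[Corollary 3.12 and Remark 3.13]{BvH}. Suppose a symmetric matrix has independent centered entries bounded by $1$, and the variances in each row sum to at most $v$. Then its norm is at most $C\sqrt{v+\log n}$ with probability at least $1-n^{-3}$.
\item[(T2)] \cite[Theorem 5.48]{V12}. If $X$ has i.i.d.\ rows $X_i$ and $\mu=\E\max_i\|X_i\|^2$, then
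\[
\E\|X'X-\E X'X\|\le C\bigl(\sqrt{\|\E X'X\|\,\mu\log n}+\mu\log n\bigr).
\]
\item[(T3)] \cite{Tropp}. Let $Z_k$ be independent centered symmetric matrices with $\|Z_k\|\le1$ and $\|\sum_k\E Z_k^2\|\le v$. Then $\|\sum_kZ_k\|\le C(\sqrt{v\log n}+\log n)$ with probability at least $1-n^{-3}$.
\item[(T4)] \cite[Theorem 6.10]{BLM}. A convex $L$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2L^2)}$.
\item[(T5)] \cite[Theorem 2.9]{BS}. Suppose a symmetric $m\times m$ matrix has zero diagonal and independent, centered, uniformly bounded entries of variance one above it. After division by $\sqrt m$, its empirical spectral distribution converges in probability to the semicircle law on $[-2,2]$.
\item[(T6)] \cite[Section 8.3]{V18}. For $N$ i.i.d.\ points in $\R^m$, the expected supremum over half-spaces of the absolute difference between empirical and true probability is at most $C\sqrt{(m+1)/N}$.
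\end{itemize}

\subsection{Analysis of empirical eigenvectors in the two-level model}

Write vectors in $\R^n$ as $x=(x_H,x_T)$. Define the unit vectors
\[
u_1=\mathbf 1_H/\sqrt m,\qquad u_2=z_H/\sqrt m,\qquad w_1=\mathbf 1_T/\sqrt N,\qquad w_2=z_T/\sqrt N .
\]
Then $u_1\perp u_2$, $w_1\perp w_2$, and
\begin{equation}\label{Omega}
\Omega=\ell_1\phi_1\phi_1'+\ell_2\phi_2\phi_2',\qquad \phi_k=(u_k,w_k),\qquad \ell_1=d,\quad \ell_2=\beta d .
\end{equation}
Let $X=W_{TH}\in\R^{N\times m}$, and put
\[
h=\sqrt{N/m},\qquad \Delta=hd,\qquad \zeta=\sqrt{(d/h+\log n)\log n}.
\]

\begin{lemma}\label{lem:approx}
Suppose $h\ge\frac12\log n$ and $d\gg\log n$. Then $\zeta\ll\sqrt\Delta$, and the following hold.
\begin{itemize}
\item[(a)] Let $\kappa_n=(1+1/(\delta h))^{-1}$, $a_n=a/\sqrt{\kappa_n}$ and $S_0=\diag(a_nI_H,I_T)$. Then $\|G-\kappa_nS_0AS_0\|=O_P(\zeta)$.
\item[(b)] There is a matrix $U\in\R^{N\times m}$, depending only on $X$, such that $U'U=I_m$, $U'w_1=U'w_2=0$ and $\|X-\sqrt\Delta\,U\|=O_P(\zeta)$.
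\item[(c)] $\|U'W_{TT}U\|=O_P(\zeta)$.
\end{itemize}
\end{lemma}

\begin{proof}
First, $\zeta^2/\Delta=\log n/h^2+\log^2n/(hd)\to0$.

(a) The row sums of $\Omega$ are $d(h+1)$ on $H$ and $d(h+1)/h$ on $T$. By Bernstein's inequality, with high probability every degree is within $C\sqrt{\Delta\log n}$ of its row sum. Then $d_i/d_{\max}$ is within $C\sqrt{\log n/\Delta}$ of $1$ on $H$, and of $1/h$ on $T$. Hence $\|S-\sqrt{\kappa_n}S_0\|\le C\sqrt{\log n/\Delta}$. By (T1), $\|A\|\le C(d+\sqrt\Delta)$. The product of these two bounds is at most $C\zeta$.

(b) Let $p=d/\sqrt{Nm}$. The entries of $A_{TH}$ have means $p(1\pm\beta)$, with $Np=\Delta$ and $mp=d/h$. Therefore
\[
\E X'X=\bigl(\Delta-Np^2(1+\beta^2)\bigr)I_m,\qquad Np^2(1+\beta^2)\le2d^2/m\le d\le\sqrt\Delta\,\zeta .
\]
Bernstein's inequality gives $\E\max_i\|X_i\|^2\le C(d/h+\log n)$. Apply (T2) to the rows of each community separately. This yields $\|X'X-\Delta I_m\|=O_P(\sqrt\Delta\,\zeta)$, so all singular values of $X$ are $\sqrt\Delta+O_P(\zeta)$.

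Let $Q$ be the projection onto $\spn(w_1,w_2)$. Then $\E\|QX\|_F^2\le4mp\le4\zeta^2$. So the singular values of $(I-Q)X$ are also $\sqrt\Delta+O_P(\zeta)$. Take $U$ to be the isometry in the polar decomposition of $(I-Q)X$.

(c) Condition on $X$, which is independent of $W_{TT}$. With $U_i'$ the rows of $U$,
\[
U'W_{TT}U=\sum_{i<j}W(i,j)\,(U_iU_j'+U_jU_i').
\]
Each summand has norm at most $1$. We have $\mathrm{Var}\,W(i,j)\le2d/N$ and
\[
(U_iU_j'+U_jU_i')^2\preceq2\bigl(\|U_j\|^2U_iU_i'+\|U_i\|^2U_jU_j'\bigr).
\]
The variance parameter in (T3) is thus at most $4dm/N=4d/h^2$, and the claim follows.
\end{proof}

For the rest of this subsection, the parameters are those of Theorem~\ref{thm:exact}. Put $\sigma=\sqrt m/2$. We have $h\sim s^2/(2\eps^2)\gg\log n$ and $m\gg n^{1/3}$. Consequently
\begin{equation}\label{scales}
\beta\to0,\qquad h/m\to0,\qquad \ell_2/\sqrt\Delta\to\eps,\qquad \ell_1/\sqrt\Delta\to\infty,\qquad \zeta\ll\sigma,\qquad\sqrt\Delta\asymp\sigma\sqrt h .
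\end{equation}
Let $k_n=\lceil\sqrt{hm}\,\rceil$, so that $h\ll k_n\ll m$. For $v\in\R^m$, let $v^\flat$ be $v$ with its $k_n$ entries of largest magnitude set to zero.

\begin{lemma}\label{lem:sparse}
With high probability, $\|W_{HH}v\|\le1.1\,\sigma\|v\|+C\sigma\|v^\flat\|$ for all $v\in\R^m$.
\end{lemma}

\begin{proof}
Fix a unit vector $v$. The norm $\|W_{HH}v\|$ is a convex $\sqrt2$-Lipschitz function of the edge variables, and $\E\|W_{HH}v\|^2\le m/4=\sigma^2$. By (T4), the norm exceeds $1.01\sigma$ with probability at most $e^{-cm}$.

For each support of size $k_n$, take a $0.01$-net of the unit vectors with that support. Together these nets have at most $\binom m{k_n}300^{k_n}=e^{o(m)}$ points. So with high probability, $\|W_{HH}v\|\le(1.01/0.99)\sigma\|v\|$ for every $v$ with at most $k_n$ nonzero entries. Apply this to $v-v^\flat$. For $v^\flat$, use $\|W_{HH}\|\le C\sigma$, which follows from (T1).
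\end{proof}

The next theorem describes the whole leading eigenspace at once. For constants $c,C>0$, let
\[
\mathcal B_n=\bigl\{(b_1,b_2,v)\in\R^2\times\R^m:\ v\perp u_2,\ \ \|v^\flat\|\ge c\|v\|,\ \ c\le b_1^2+b_2^2+\|v\|^2\le C\bigr\}.
\]

\begin{thm}\label{thm:structure}
Let $M=\lfloor m/10\rfloor$. There are constants $c,C>0$ and a deterministic sequence $\eta_n\downarrow0$ such that the following holds with high probability. Every unit vector $x\in\cV_M$ satisfies
\begin{equation}\label{structure}
\bigl\|x_T-b_1w_1-b_2\gamma w_2-\Delta^{-1/2}X(b_2u_2+v)\bigr\|\le\eta_n^2
\end{equation}
for some $(b_1,b_2,v)\in\mathcal B_n$. Also, some nonzero $x\in\cV_2$ satisfies \eqref{structure} with $(b_1,b_2,v)=(0,1,0)$.
\end{thm}

\begin{proof}
We work on an event of high probability, on which all $O(\cdot)$ and $o(\cdot)$ bounds below are deterministic and uniform in $x$. Divide $G$ by $\kappa_n$, which does not change its eigenvectors. Put $r=a_n\sqrt\Delta\asymp\sigma\sqrt h$. By Lemma~\ref{lem:approx} and \eqref{scales}, $G=G_0+V+R$ with $\|R\|=o(\sigma)$, where
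\[
G_0=S_0\Omega S_0+rJ,\qquad J=\begin{pmatrix}0&U'\\U&0\end{pmatrix},\qquad V=\begin{pmatrix}a_n^2W_{HH}&0\\0&W_{TT}\end{pmatrix}.
\]
By (T1), $\|V\|\le C\sigma$.

\medskip\noindent\emph{Step 1: the spectrum of $G_0$.} The subspaces
\begin{align*}
E_k&=\spn\{(u_k,0),\,(0,Uu_k),\,(0,w_k)\},\qquad k=1,2,\\
F&=\{(u,Uv):\ u,v\in\R^m\mbox{ both orthogonal to }u_1,u_2\}
\end{align*}
are mutually orthogonal and invariant under $G_0$. On the orthogonal complement of their sum, $G_0$ vanishes. On $F$, which has dimension $2m-4$, we have $G_0=rJ$, with eigenvalues $\pm r$.

On $E_k$, $G_0$ equals $rJ$ plus the rank-one matrix $\ell_k(S_0\phi_k)(S_0\phi_k)'$. Hence $(tI-rJ)^{-1}S_0\phi_k$ is an eigenvector with eigenvalue $t$ whenever $1/\ell_k=1/t+a_n^2t/(t^2-r^2)$. With $t=ry$, this equation reads
\begin{equation}\label{secular}
\frac{\sqrt\Delta}{\ell_k}=\frac1{a_ny}+\frac{a_ny}{y^2-1}.
\end{equation}
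It has one root in each of $(-1,0)$, $(0,1)$ and $(1,\infty)$, which accounts for all three eigenvalues on $E_k$. The left side is bounded by \eqref{scales}, and $a_n\to a$. So the roots stay bounded away from $\pm1$.

Let $y_k$ be the root above $1$. The corresponding eigenvector is proportional to
\[
\psi_k=(y_ku_k,\ Uu_k+\gamma_kw_k),\qquad \gamma_k=(y_k^2-1)/(a_ny_k).
\]
By \eqref{scales} and \eqref{secular}, $(y_2,\gamma_2)$ converges to the pair $(y,\gamma)$ in \eqref{gamma}. Also $y_1\to\infty$, so $\psi_1/\gamma_1=(au_1,w_1)+o(1)$.

Thus $G_0$ has two eigenvalues above $(1+c)r$, has the eigenvalues $\pm r$ on $F$, and has no other eigenvalue of magnitude above $(1-c)r$. Moreover, $\|G-G_0\|\le Crh^{-1/2}$. By the Weyl and Davis--Kahan inequalities, the projections onto
\[
\cV_2\qquad\mbox{and}\qquad \widehat F=\spn(\hat\xi_3,\ldots,\hat\xi_{2m-2})
\]
are within $Ch^{-1/2}$ of the projections onto $\spn(\psi_1,\psi_2)$ and $F$, respectively. Let $Q_F$ be the projection onto $F$. It maps $\widehat F$ bijectively onto $F$, and
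\begin{equation}\label{close}
\|x-Q_Fx\|\le Ch^{-1/2}\|x\|,\qquad \|Q_Fx\|=(1+O(1/h))\|x\|\qquad\mbox{for }x\in\widehat F .
\end{equation}

\medskip\noindent\emph{Step 2: the splitting of the eigenvalues $\pm r$.} Let $Q_0=I_m-u_1u_1'-u_2u_2'$ and $B=Q_0W_{HH}Q_0$. Take $x\in\widehat F$ such that $f=Q_Fx=(u,Uv)$ is a unit vector. The projection $Q_F$ commutes with $G_0$, and it sends $(p,q)$ to $(Q_0p,UQ_0U'q)$. By \eqref{close} and Lemma~\ref{lem:approx}(c),
\[
Q_FGx=rJf+Q_FVf+Q_FV(x-f)+Q_FRx=(rv+a_n^2Bu,\ rUu)+o(\sigma).
\]
The explicit vector on the right has squared norm $r^2+2ra_n^2v'Bu+O(\sigma^2)$. Both $x$ and $Gx$ lie in $\widehat F$, so \eqref{close} applies to both. Since $r/h$ and $\sigma^2/r$ are $o(\sigma)$, we obtain
\begin{equation}\label{split}
\|Gx\|/\|x\|=r+a_n^2\,v'Bu+o(\sigma).
\end{equation}

\medskip\noindent\emph{Step 3: leading vectors are not sparse.} As $d=m/2$, the edge probabilities within $H$ are $(1\pm\beta)/2$. So every off-diagonal entry of $W_{HH}$ has variance $(1-\beta^2)/4$. The matrix $B$ differs from $W_{HH}$ by rank at most $4$. By (T5), the spectral distribution of $B/\sigma$ tends to the semicircle law, which has mass greater than $0.14$ outside $[-3/2,3/2]$. Therefore the eigenvectors of $B$ with eigenvalues of magnitude at least $3\sigma/2$ span a space $\mathcal U$ of dimension at least $M$.

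Consider the subspace of $F$ formed by the vectors $(u,Uv)$ with $u\in\mathcal U$ and $v=\mathrm{sign}(B)u$. Its unit vectors have $\|u\|^2=1/2$ and $v'Bu=u'|B|u\ge3\sigma/4$. By \eqref{split} and the min-max principle for singular values,
\[
|\hat\lambda_M|\ge r+\tfrac34a_n^2\sigma-o(\sigma).
\]
Now let $x\in\spn(\hat\xi_3,\ldots,\hat\xi_M)$, again with $f=Q_Fx=(u,Uv)$ of unit norm. Then $\|Gx\|\ge|\hat\lambda_M|\,\|x\|$. By \eqref{split} and Lemma~\ref{lem:sparse},
\[
\bigl(\tfrac34-o(1)\bigr)\sigma\le v'Bu=u'W_{HH}v\le1.1\,\sigma\|u\|\|v\|+C\sigma\|v^\flat\|\le0.55\,\sigma+C\sigma\|v^\flat\| .
\]
By homogeneity, every $x$ in this span satisfies
\begin{equation}\label{spread}
c\|f\|\le\|v^\flat\|\le\|v\|\le\|f\| .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} Split a unit vector $x\in\cV_M$ into its components in $\cV_2$ and in $\spn(\hat\xi_3,\ldots,\hat\xi_M)$. By Step 1,
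\[
x=b_1(au_1,w_1)+b_2\psi_2+f+o(1),
\]
where $f=(u,Uv)\in F$ obeys \eqref{spread}. The three terms are orthogonal, and the norms of $(au_1,w_1)$ and $\psi_2$ lie in $[1,C]$. Hence $(b_1,b_2,v)\in\mathcal B_n$ for suitable constants. Restrict to $T$, replace $\gamma_2$ by $\gamma$, and replace $U$ by $\Delta^{-1/2}X$ using Lemma~\ref{lem:approx}(b). This gives \eqref{structure}. For the last assertion, take $x$ to be the projection of $\psi_2$ onto $\cV_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

$\Err_M$ is nonincreasing in $M$. So it suffices to bound it below for $M=\lfloor m/10\rfloor$ and above for $M=2$. The hubs are a vanishing fraction of the nodes, and we ignore them when counting errors.

Write $g=b_2u_2+v$, and note that $N/\Delta=2h$. By \eqref{structure}, all but at most $N\eta_n^2$ typical nodes satisfy
\begin{equation}\label{entry}
\bigl|\sqrt N\,x_i-\bigl(b_1+b_2\gamma z_i+\sqrt{2h}\,X_i'g\bigr)\bigr|\le\eta_n .
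\end{equation}
Within each community, the rows $X_i$ are i.i.d. For deterministic $g$, let $Z^\pm$ have the law of $\sqrt{2h}\,X_i'g$ when $z_i=\pm1$. Define
\[
e_n(b_1,b_2,v)=\tfrac12\PP\bigl(b_1+b_2\gamma+Z^+<-\eta_n\bigr)+\tfrac12\PP\bigl(b_1-b_2\gamma+Z^->\eta_n\bigr).
\]
These events are half-spaces in $X_i$, and $m/N\to0$. The bound (T6) is uniform over half-spaces, so it applies even though the parameters in \eqref{entry} depend on the data. Hence
\[
\Err_{\lfloor m/10\rfloor}\ge\inf_{\mathcal B_n}e_n-o_P(1).
\]

We claim that $\liminf_n\inf_{\mathcal B_n}e_n\ge\Phi(-\gamma)$. It is enough to show that every deterministic sequence of parameters in $\mathcal B_n$, indexed by any infinite set of $n$, has a subsequence along which $e_n$ has a limit of at least $\Phi(-\gamma)$.

The $j$th entry of $X_i$ is a centered Bernoulli variable with parameter $(1+\beta z_iz_j)/(2h)$. Couple the cases $z_i=\pm1$ monotonically, entry by entry. Then
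\[
\E(Z^+-Z^-)^2\le2\beta\|g\|^2\to0 .
\]
So $Z^+$ and $Z^-$ have the same subsequential limits in law.

Let $I$ be the set of the $k_n$ coordinates removed from $v$ to form $v^\flat$. Split $Z^+$ into the independent sums over $I$ and over $I^c$. The first sum has bounded variance, so it is tight. Since $v\perp u_2$,
\[
\Bigl|\sum_{j\notin I}u_2(j)v_j\Bigr|=\Bigl|\sum_{j\in I}u_2(j)v_j\Bigr|\le\sqrt{k_n/m}\,\|v\|\to0 .
\]
The second sum therefore has variance $b_2^2+\|v^\flat\|^2+o(1)$. Each of its terms is bounded by
\[
\sqrt{2h}\,\bigl(|b_2|/\sqrt m+\|v\|/\sqrt{k_n}\bigr)\to0 .
\]
Pass to a subsequence along which $b_1$ and $b_2$ converge, $b_2^2+\|v^\flat\|^2\to\omega^2$ with $\omega\ge0$, and the first sum converges in law to some $Z_0$. We keep the names $b_1,b_2$ for the limits. By Lindeberg's theorem, $Z^\pm$ converge in law to $Z_0+\omega Z$, where $Z$ is standard normal and independent of $Z_0$. There are two cases.
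\begin{itemize}
\item If $\omega>0$, the limit law has no atoms, so the margin $\eta_n$ has no effect in the limit. Conditionally on $Z_0$, the limit of $e_n$ is the average error of a test between $N(b_2\gamma,\omega^2)$ and $N(-b_2\gamma,\omega^2)$. This is at least the Bayes error $\Phi(-|b_2|\gamma/\omega)$. As $\omega\ge|b_2|$, it is at least $\Phi(-\gamma)$.
\item If $\omega=0$, then $b_2=0$ and $\|v^\flat\|\to0$. By the definition of $\mathcal B_n$, $\|v\|\to0$ and $b_1\ne0$. So $Z^\pm\to0$ in probability, and $e_n\to1/2$.
\end{itemize}
This proves the claim and the lower bound.

For the upper bound, use the vector $x\in\cV_2$ with parameters $(0,1,0)$. Here $Z^\pm$ converge in law to $N(0,1)$. By \eqref{entry} and the law of large numbers, $\Err_2\le\Phi(-\gamma)+o_P(1)$.

It remains to show that perfect clustering is possible. With high probability, $H=\{i:d_i>d_{\max}/2\}$. The subgraph on $T$ is a symmetric two-community block model with equal degree parameters and SNR $s/\sqrt2\gg\sqrt{\log n}$. It has $\alpha(\theta)=1$ and satisfies \eqref{JKLcond}, so SCORE applied to this subgraph recovers $z_T$ with high probability. For a hub $j$, the sum $\sum_{i\in T}z_iA(i,j)$ has mean $\beta\Delta z_j$ and variance at most $\Delta$. Since $\beta^2\Delta=s^2h/2\gg\log n$, Bernstein's inequality shows that, with high probability, its sign is $z_j$ for every hub. \qed

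\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:phase}}

We begin with facts valid for every fixed $K$. Let $\theta^{(k)}$ be the restriction of $\theta$ to community $k$. Condition \eqref{cond} gives $\|\theta^{(k)}\|\asymp\|\theta\|$ and $\|\theta^{(k)}\|_1\asymp\sqrt n\,\|\theta\|$. It follows that
\begin{equation}\label{basic}
\lambda_1\asymp\|\theta\|^2,\qquad |\lambda_K|\asymp\sigma_K(P)\|\theta\|^2,\qquad \E d_i\asymp\theta_i\|\theta\|_1 .
\end{equation}
Since $M+\lambda_1\le Cn$, we have $\tau^2\ge c\lambda_1\ge c\log n$ and $\rho_M\ge c/n$. Events of probability $O(n^{-3})$ can therefore be ignored.

\begin{lemma}\label{lem:eig}
Suppose that \eqref{cond} holds, $\lambda_1\ge\log n$ and $K\le M<n$. Then $|\hat\lambda_{M+1}|\le C\tau$ with probability at least $1-n^{-3}$.
\end{lemma}

\begin{proof}
Let $k=\lfloor(M-K)/2\rfloor$, so that $k+1\ge M/(2K)$. Obtain $W^\circ$ from $W$ by setting to zero the rows and columns of the $k$ nodes with the largest $\theta_i$. Every other node satisfies
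\[
\theta_i\le\min\bigl\{c_0^{-1},\ \|\theta\|/\sqrt{k+1}\bigr\}\le C\|\theta\|/\sqrt{M+\lambda_1},
\]
and hence $\theta_i\|\theta\|_1\le C\tau^2$. By (T1), $\|W^\circ\|\le C\tau$. The matrix $\Omega+W-W^\circ$ has rank at most $K+2k\le M$, and $\|S\|\le1$. Thus
\[
|\hat\lambda_{M+1}|\le\sigma_{M+1}(A)\le\|W^\circ\|+\|\diag(\Omega)\|\le C\tau .\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:upper}. Obtain $\Theta_0$ from $\Theta$ by setting to zero all entries with $\theta_i^2>2\|\theta\|^2/(c_0n)$. This affects at most $c_0n/2$ nodes, so the diagonal matrix $\Pi'\Theta_0^2\Pi$ has diagonal entries of order $\|\theta\|^2$. Define
\[
q=\Theta_0\Pi\,(\Pi'\Theta_0^2\Pi)^{-1}P^{-1}(1,-1)'.
\]
Then $\Omega q=\Theta z$, and $\|q\|\le C\|\theta\|/|\lambda_2|$ by \eqref{basic}. On the support of $q$ we have $\theta_j\|\theta\|_1\le C\lambda_1$. Hence
\[
\E\|(A-\Omega)q\|^2\le C\sum_jq_j^2\,(\theta_j\|\theta\|_1+1)\le C\tau^2\|q\|^2 .
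\]
Let $x$ be the projection of $S\Theta z$ onto $\cV_M$. From the identity $S\Theta z=GS^{-1}q-S(A-\Omega)q$, we get
\[
\|S\Theta z-x\|\le a^{-1}|\hat\lambda_{M+1}|\,\|q\|+\|(A-\Omega)q\| .
\]
On the event of Lemma~\ref{lem:eig}, the expected square of the right side is at most $C\rho_M\|\theta\|^2$. Each node with $z_ix_i\le0$ contributes at least $a^2c_0^2\|\theta\|^2/n$ to $\|S\Theta z-x\|^2$. The expected number of such nodes is therefore at most $Cn\rho_M$. \qed

\medskip
For Corollary~\ref{cor:phase}, note that $|\lambda_2|\le\lambda_1$ implies $\lambda_1\ge s^2$. So $\lambda_1\ge\log n$ for large $n$, and
\[
\rho_M^2\le\frac{n}{s^4(M+s^2)} .
\]
Theorem~\ref{thm:upper} now gives (a) and the sufficiency in (b).

Suppose that $Ms^4/n$ is bounded along a subsequence. Choose $\eps$ so large that $M\le m/10$ along it. Theorem~\ref{thm:exact} gives $\mathcal E_n(s,M)\ge\Phi(-\gamma)-o(1)$ there, which proves necessity. If $Ms^4/n\to0$, this bound holds for every $\eps>0$, and $\gamma\to0$ as $\eps\to0$. Finally, $\Err_M\le1/2$ always, because $x$ can be replaced by $-x$. \qed

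\subsection{Proof of Theorem~\ref{thm:alg}}

All statements below hold with probability $1-O(n^{-3})$. By \eqref{tol}, Weyl's inequality and Lemma~\ref{lem:eig},
\[
\|Y-G\|\le|\tilde\lambda_{M+1}|+\|\widetilde G-G\|\le3|\hat\lambda_{M+1}|\le C\tau .
\]
The $i$th row of $G$ has norm between $a^2\sqrt{d_i}$ and $\sqrt{d_i}$. By Bernstein's inequality and \eqref{basic}, $\tau^2+d_i\asymp\tau^2+\theta_i\|\theta\|_1$ for all $i$. Consequently, uniformly in $i$,
\[
\Gamma(i,i)\asymp\bar\Gamma(i,i):=\frac{\tau}{\tau+\sqrt{\theta_i\|\theta\|_1}} .
\]
The diagonal matrix $\bar\Gamma$ is deterministic. The entries of $\bar\Gamma W\bar\Gamma$ are bounded by $1$, and the variances in each row sum to at most $C\tau^2$. By (T1), $\|\Gamma SWS\Gamma\|\le C\|\bar\Gamma W\bar\Gamma\|\le C\tau$. With $\widetilde\Theta=\Gamma S\Theta=\diag(\tilde\theta_i)$, we conclude that
\begin{equation}\label{second}
\|\Gamma Y\Gamma-\widetilde\Theta\Pi P\Pi'\widetilde\Theta\|\le C\tau .
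\end{equation}

The product $\theta_i\bar\Gamma(i,i)$ is increasing in $\theta_i$, and $\theta_{\min}\|\theta\|_1\le\|\theta\|^2\le C\tau^2$. Hence $c\,\theta_{\min}\le\tilde\theta_i\le\theta_i$. By \eqref{cond} and \eqref{basic}, the rank-$K$ matrix in \eqref{second} has $K$th singular value at least $c|\lambda_K|$. The vectors $\tilde\theta^{(k)}/\|\tilde\theta^{(k)}\|$ form an orthonormal basis $\Xi$ of its range. The $i$th row of $\Xi$ is a positive multiple of $\pi_i'$, of length at least $c/\sqrt n$.

By the Davis--Kahan inequality, $\|\widehat\Xi O-\Xi\|_F^2\le C\rho_M$ for some orthogonal matrix $O$. Let $\hat r_i$ be the normalized rows of $\widehat\Xi O$. The inequality $\bigl\|p/\|p\|-q/\|q\|\bigr\|\le2\|p-q\|/\|q\|$, with the convention $0/0=0$, gives
\[
\sum_i\|\hat r_i-\pi_i\|^2\le Cn\rho_M .
\]
So the optimal $k$-means cost is at most $Cn\rho_M$. The centers $\hat c_i$ assigned by the algorithm, rotated by $O$, then satisfy $\sum_i\|\hat c_i-\pi_i\|^2\le Cn\rho_M$. Thus all but $C_1n\rho_M$ nodes have $\|\hat c_i-\pi_i\|<1/\sqrt2$, for a constant $C_1$.

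If $C_1\rho_M\ge c_0$, the theorem is trivial. Otherwise every community contains such a node. The $K$ open balls of radius $1/\sqrt2$ about $e_1,\ldots,e_K$ are disjoint, so each contains exactly one center. All these nodes are then correctly clustered. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bound follows from Theorem~\ref{thm:alg}. For the lower bound, take the two-level model with $d=\lambda_1/2$, $\beta=s/\sqrt{\lambda_1}$, and $m$ the smallest even integer that is at least $M+\lambda_1$. Then $\beta\to0$, Lemma~\ref{lem:approx} applies, and $\rho_M\asymp\Delta/(\beta d)^2$.

The matrix $\Omega_{TH}$ has rank two, and $m\ge M+3$ for large $n$. By Lemma~\ref{lem:approx}(b), with high probability,
\begin{equation}\label{budget}
|\hat\lambda_{M+1}|\ge a^2\sigma_{M+1}(A_{TH})\ge a^2\sigma_{M+3}(X)\ge\tfrac12a^2\sqrt\Delta .
\end{equation}

We use the tolerance to erase some labels. Group the typical nodes into pairs with opposite labels. Select
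\[
L=\Bigl\lfloor\frac N2\min\{1,c_1\rho_M\}\Bigr\rfloor
\]
of the pairs, where $c_1>0$ is a small constant. Since $\rho_M\ge1/s^2\gg1/n$, we have $L\to\infty$. In each selected pair, an independent fair coin decides which node has label $1$. Every outcome of the coins gives a two-level model with the required $\lambda_1$ and $s$.

Define $\Omega^*$ by \eqref{Omega}, with the entries of $\phi_2$ at the $2L$ selected nodes set to zero. Generate $A$ and a second adjacency matrix $A^*$ by comparing the same independent uniform variables with the entries of $\Omega$ and $\Omega^*$. Then $A^*$ is independent of the coins.

We have $\|\phi_2\|=\sqrt2$, and the part removed from $\phi_2$ has norm $\sqrt{2L/N}$. So
\[
\|\Omega-\Omega^*\|\le3\beta d\sqrt{2L/N}\le C\sqrt{c_1\Delta},
\]
where $C$ does not depend on $c_1$. The entries of $A-A^*$ above the diagonal are independent, with variances at most $|\Omega(i,j)-\Omega^*(i,j)|$. These variances sum to at most $2\beta\Delta$ in each row. By (T1), the centered version of $A-A^*$ has norm at most $C\sqrt{\beta\Delta+\log n}=o(\sqrt\Delta)$ with high probability.

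Let $G^*=\kappa_nS_0A^*S_0$. By Lemma~\ref{lem:approx}(a),
\[
\|G^*-G\|\le C\sqrt{c_1\Delta}+o_P(\sqrt\Delta).
\]
Choose $c_1$ so that $C\sqrt{c_1}\le\nu a^2/4$. By \eqref{budget}, $G^*$ then satisfies \eqref{tol} with high probability. Set $\widetilde G=G^*$ when it does, and $\widetilde G=G$ otherwise.

Consider any estimator applied to the leading eigenpairs of $G^*$. Its output is independent of the coins. Condition on this output, and fix either of the two ways of naming its clusters. The numbers of errors in the selected pairs are independent, lie in $[0,2]$, and have mean $1$. By Chebyshev's inequality, with high probability there are at least $L-L^{2/3}$ errors under both namings.

Since $\widetilde G=G^*$ with high probability, the risk averaged over the coins is at least $(1-o(1))L/n$, uniformly over estimators. Therefore
\[
\mathcal R_n(\lambda_1,s,M)\ge\bigl(\tfrac12-o(1)\bigr)\min\{1,c_1\rho_M\}.
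\]
The Hamming error for two communities never exceeds $1/2$, so both assertions follow. \qed

\end{document}
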